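\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\vw}{\bm{w}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vd}{\bm{\delta}}
\newcommand{\mM}{\bm{M}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}

\title{A Short Proof of Uniform Stability for\\ Decentralized Federated Averaging with Momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the uniform stability theorem of Hua, Miller, Bertozzi, Qian, and Wang for decentralized federated averaging with momentum (DFedAvgM). The proof follows one scalar potential, which grows by a controlled factor in each local step and cannot grow when the clients communicate. It needs no consensus estimate, no spectral information, and no conditioning on an initial phase of training. It gives the original inequality, with the original constants, for every momentum parameter in $[0,1)$. We also make the theorem's smallness condition on the step size explicit, and show by an example that such a condition is necessary in the presence of momentum.
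\end{abstract}

\noindent\textbf{Key words.} Decentralized federated learning; Uniform stability; Momentum.

\smallskip
\noindent\textbf{AMS subject classifications.} 68Q32, 68W15, 90C26.

\section{Introduction}
In \emph{decentralized federated learning} (DFL), $N$ clients train a shared model by exchanging parameters with their neighbors in a network. Their goal is to solve
\begin{equation}\label{eq:problem}
\min_{\vw\in\RR^d}\ \frac1N\sum_{i=1}^N f_i(\vw),
\end{equation}
where $f_i(\vw)$ is the mean of a loss $f(\vw;\xi)$ over the data distribution of client $i$. The algorithm DFedAvgM \cite{SLW-dfedavg} alternates $K$ local steps of stochastic gradient descent (SGD) with momentum and one step of averaging among neighbors.

The main theorem of Hua et al.\ \cite[Theorem 2.5]{HMBQW} bounds the uniform stability of DFedAvgM, and hence its generalization error, for nonconvex losses. Their argument unrolls the momentum, compares each client with the network average, controls the resulting consensus error through the spectrum of the network, and estimates a convolution of the step sizes. It also uses a \emph{burn-in}: one conditions on the replaced example not being drawn in the first $t_0$ rounds, and then tunes $t_0$. In this paper, \emph{we prove the theorem without any of these steps.}

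\subsection{Our contribution}
The complete proof is Appendix~\ref{app:main}. It takes about a page and uses no outside result. It rests on three observations.
\begin{itemize}
\item Momentum, local steps, and communication can all be handled by one potential. Its recursion is $\Phi_{k+1}\le(1+\frac{\eta_tL}{1-\beta})\Phi_k$, which is solved by taking a product.
\item If $n$ gradients have variance at most $\sigma^2$, then none deviates by more than $\sigma\sqrt n$. The replaced example is drawn with probability $1/n$, so we gain a factor $1/\sqrt n$ over the corresponding estimate in \cite{HMBQW}.
\item This gain makes the burn-in unnecessary. The burn-in saves a factor $t_0^{cLK}$ for step sizes $c/t$, and it is only useful when $t_0<n$. For small $c$, that saving is less than $\sqrt n$.
\end{itemize}
Separately from the proof, Section~\ref{sec:step} examines how small $c$ must be.

\subsection{Additional related works}
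\paragraph{Stability of SGD.}
The coupling of two runs and the burn-in are both due to Hardt, Recht, and Singer \cite{HRS}. Zhang et al.\ \cite{Zhang} showed that the nonconvex bound of \cite{HRS} can be improved when the number of steps is a moderate power of the sample size. They also gave lower bounds. Our example in Section~\ref{sec:step} uses the mechanism familiar from such bounds, in which negative curvature amplifies a small perturbation.

\paragraph{Stability of decentralized algorithms.}
The approach through the consensus error goes back to Sun, Li, and Wang \cite{SLW-stab}. The later bound of Sun, Shen, and Tao \cite{SST} allows local steps but no momentum, and it uses both a spectral constant and a burn-in; see also the recent account \cite{ST}.

The arguments closest to ours are those of Richards and Rebeschini \cite{RR} and Le Bars et al.\ \cite{LeBars}, who obtain topology-independent bounds for decentralized SGD. We take from them the idea of comparing each client with its own copy in the second run. The mean of these distances is also used by Ye and Ling \cite{YL}. These works treat one local step without momentum. Compared with the nonconvex analysis of \cite{LeBars}, we also dispense with the powers of the mixing matrix and with the burn-in.

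\paragraph{Analysis of momentum.}
The weight $\beta/(1-\beta)$ in our potential comes from the auxiliary sequence $\vw^k+\frac{\beta}{1-\beta}(\vw^k-\vw^{k-1})$ used in convergence proofs for the heavy-ball method \cite{GFJ,Yan}. We apply this weight to distances instead of iterates. For a single machine, Yan et al.\ \cite{Yan} derive a stability recursion over the whole history of the iterates, and Lei, Wang, and Yuan \cite{LWY} prove on-average stability for convex losses.

\subsection{Notations}
Vectors and matrices are written in boldface, $\|\cdot\|$ is the Euclidean norm, and $[N]=\{1,\dots,N\}$. We write $\bm I$ for the identity matrix and $\bm 1$ for the all-ones vector. Gradients are taken in $\vw$. All references to statements and proofs in \cite{HMBQW} are to its arXiv version.

\subsection{Organization}
Section~\ref{sec:theory} states the theorem and the one lemma behind it. Section~\ref{sec:step} discusses the step size. The appendix contains the proofs.

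\section{Theory of DFedAvgM}\label{sec:theory}
The network is described by a \emph{mixing matrix} $\mM=[m_{i,\ell}]\in\RR^{N\times N}$ \cite[Definition 2.1]{HMBQW}. Such a matrix is symmetric, has nonnegative entries, and satisfies $\mM\bm1=\bm1$. In particular, its columns sum to $1$. As in \cite{HMBQW}, $\lambda\in(0,1)$ denotes the second largest modulus of its eigenvalues.

Client $i$ holds a list $\cD_i$ of $n$ examples and starts from a point $\vw_i^{1,0}$ that does not depend on the data. Fix $\beta\in[0,1)$ and step sizes $\eta_t\ge0$. In round $t=1,2,\dots$, the client sets $\vw_i^{t,-1}=\vw_i^{t,0}$ and computes
\begin{align}
\vw_i^{t,k+1}&=\vw_i^{t,k}-\eta_t\nabla f(\vw_i^{t,k};\xi_i^{t,k})+\beta(\vw_i^{t,k}-\vw_i^{t,k-1}),\qquad 0\le k<K,\label{eq:local}\\
\vw_i^{t+1,0}&=\sum_{\ell=1}^N m_{i,\ell}\,\vw_\ell^{t,K}.\label{eq:mix}
\end{align}
The samples $\xi_i^{t,k}$ are drawn independently and uniformly from $\cD_i$. The output is $\bar\vw^T=\frac1N\sum_i\vw_i^{T,0}$.

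We make the following assumptions, for all $\vw,\vv$ and all examples $\xi$, with $L,B>0$.

\begin{assumption}[Smoothness]\label{as:smooth}
$\|\nabla f(\vw;\xi)-\nabla f(\vv;\xi)\|\le L\|\vw-\vv\|$.
\end{assumption}
\begin{assumption}[Bounded local gradient variance]\label{as:var}
For each data set under consideration and each $i\in[N]$,
$\frac1n\sum_{\xi\in\cD_i}\|\nabla f(\vw;\xi)-\nabla f_i(\vw)\|^2\le\sigma^2$, with $f_i$ as in \eqref{eq:problem}.
\end{assumption}
\begin{assumption}[Bounded gradient and loss]\label{as:bdd}
$\|\nabla f(\vw;\xi)\|\le B$ and $0\le f(\vw;\xi)\le\sup f<\infty$.
\end{assumption}

These are the hypotheses of \cite{HMBQW} in the form in which they are used there. That paper introduces $L$ and $B$ for the functions $f_i$, but applies them to the individual losses: $L$ in the estimate of its term $A_1$, and $B$ in its burn-in lemma. We do not need its further assumption of bounded global gradient variance.

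\subsection{Generalization of DFedAvgM}
\begin{definition}[Uniform stability]
Let $\bar\vw^T$ and $\bar\vv^T$ be the outputs on data sets $\cD$ and $\cD'$ that differ in one of their $Nn$ examples. The uniform stability $\epsilon$ is the supremum of
$\EE[f(\bar\vw^T;\xi)-f(\bar\vv^T;\xi)]$
over all such pairs and all $\xi$.
\end{definition}
Uniform stability is of interest because it bounds the expected generalization error \cite[Theorem 2.2]{HRS}.

\begin{theorem}[Uniform stability {\cite[Theorem 2.5]{HMBQW}}]\label{thm:main}
Let Assumptions~\ref{as:smooth}--\ref{as:bdd} hold, let $T\ge1$, and let $\eta_t\le c/t$. If $c>0$ is small enough, then
\begin{equation}\label{eq:main}
\epsilon\le T^{\frac{cLK}{1+cLK}}\left(\frac{(\sup f)K(cLK)^{\frac1{1+cLK}}}{n}+\frac{\frac{2\sigma B}{NL}}{(cLK)^{\frac{cLK}{1+cLK}}}\right)+\frac{B(\sigma+B)(cK+2C_\lambda)}{cLK},
\end{equation}
where $C_\lambda=2\lambda^2+4\lambda^2\ln\frac1\lambda+2\lambda+2/\ln\frac1\lambda$. Explicitly, it suffices that $c\le\max\{c_1,c_2\}$, where
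\begin{equation}\label{eq:thresholds}
c_1=\frac{(1-\beta)\ln n}{2LK\ln(enT^\beta)},\qquad c_2=\frac{2B(\sigma+B)C_\lambda}{LK\sup f}.
\end{equation}
\end{theorem}

The thresholds \eqref{eq:thresholds} do not appear in \cite{HMBQW}. We deduce the theorem from the following estimate, which does not involve the network and is of order $1/(Nn)$ for a fixed step size schedule and fixed $T$.

\begin{lemma}[Topology-free bound]\label{lem:key}
Under Assumptions~\ref{as:smooth}--\ref{as:bdd}, for any step sizes $\eta_t\ge0$,
\[
\epsilon\le\frac{Bs}{L}\left[\exp\left(\frac{LK}{1-\beta}\sum_{t=1}^T\eta_t\right)-1\right],
\qquad\text{where } s:=\frac{2\min\{\sigma\sqrt n,\,B\}}{Nn}.
\]
\end{lemma}

\section{Step Size Design}\label{sec:step}
We now discuss the condition on $c$. The propositions of this section are not used in the proof of Theorem~\ref{thm:main}. Here and in the appendix we write
\begin{equation}\label{eq:notation}
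U=\sup f,\qquad q=cLK,\qquad \tau=(qT^q)^{\frac1{1+q}}.
\end{equation}
Then $(T/\tau)^q=\tau/q$, and \eqref{eq:main} reads
\begin{equation}\label{eq:short}
\epsilon\le\frac{UK\tau}{n}+\frac{2\sigma B}{NL}\Big(\frac T\tau\Big)^q+\frac{B(\sigma+B)}{L}\Big(1+\frac{2C_\lambda}{cK}\Big).
\end{equation}

\paragraph{The two thresholds.}
The threshold $c_2$ is positive and independent of $T$, $n$, and $N$. For $c\le c_2$ the last term of \eqref{eq:short} is at least $U$, so the inequality follows from $0\le f\le U$ alone. This settles the literal statement of \cite{HMBQW} under any reading of its smoothness and gradient hypotheses, but it says nothing about the algorithm.

The informative range is $c\le c_1$, where our proof does not need the last term of \eqref{eq:short} at all. For $n\ge3$ and $\beta=0$, this range includes $cLK\le1/4$ for every $T$. For $n\ge3$ and any $\beta$, it includes $cLK\le(1-\beta)/(4+2r\beta)$ whenever $T\le n^r$.

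\paragraph{Comparison to the original condition.}
The proof in \cite{HMBQW} uses the smallness of $c$ only to ensure that $\tau<n$, a condition that also depends on $T$ and $n$. With momentum, that condition is not sufficient. In the unrolled recursion of \cite{HMBQW}, every local gradient has weight at most $\eta_t$, whereas the correct weight of the $k$th gradient is $\eta_t(1-\beta^{K-k})/(1-\beta)$. The difference changes the growth exponent, with the following consequence.

\begin{proposition}[Necessity of a threshold]\label{prop:sharp}
Let $\beta=0.9$, $K=100$, $\lambda=1/2$, and $L=B=\sigma=1$. For every $0<c\le1/2000$ there is an instance satisfying Assumptions~\ref{as:smooth}--\ref{as:bdd}, with $\eta_t=c/t$, $\tau<n$, and $c\le14\min\{c_1,c_2\}$, for which \eqref{eq:main} fails.
\end{proposition}

Thus Theorem~\ref{thm:main} becomes false if either threshold is multiplied by $14$. Moreover, no threshold depending only on $L,K,B,\sigma,\beta$, and $\lambda$ is valid.

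\paragraph{Larger step sizes.}
If the step size is scaled by $1-\beta$, then adding the burn-in of \cite{HRS} to Lemma~\ref{lem:key} removes the condition on $c$ altogether.

\begin{proposition}[Arbitrary $c$]\label{prop:all}
Under Assumptions~\ref{as:smooth}--\ref{as:bdd}, if $\eta_t\le(1-\beta)c/t$, then \eqref{eq:main} holds for all $c>0$ and $T\ge1$, even with $C_\lambda$ replaced by $0$.
\end{proposition}

\section{Concluding Remarks}
We derived the stability theorem of \cite{HMBQW} from a single multiplicative recursion. The network enters only through the fact that averaging does not increase the mean distance between two runs. In agreement with \cite{LeBars}, the constant $C_\lambda$ is therefore not needed for $c\le c_1$. This does not affect the case for expander overlays that rests on convergence rates. It would be interesting to find a data-dependent stability bound for DFedAvgM that does distinguish between networks.

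\appendix
\section{Technical Proofs}
\subsection{Uniform stability}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We prove \eqref{eq:main} in the form \eqref{eq:short}. We always have $\epsilon\le U$. If $\tau\ge n$, the first term of \eqref{eq:short} is at least $U$, and if $c\le c_2$, so is the last. We may therefore assume that $\tau<n$ and $c\le c_1$.

Put $p=q/(1-\beta)$, so that $p=q+\beta p\ge q$. The condition $c\le c_1$ says that $(enT^\beta)^p\le\sqrt n$. Hence
\[
(eT)^p=T^q(eT^\beta)^p\le\sqrt n\,\frac{T^q}{n^p}\le\sqrt n\,\Big(\frac T\tau\Big)^q.
\]
Since $\sum_{t\le T}\eta_t\le c\ln(eT)$, Lemma~\ref{lem:key} gives
\[
\epsilon\le\frac{2\sigma B}{NL\sqrt n}\,(eT)^p\le\frac{2\sigma B}{NL}\Big(\frac T\tau\Big)^q,
\]
which is the middle term of \eqref{eq:short}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Run the algorithm on $\cD$ and $\cD'$ with the same sample indices. Fix a round $t$ and omit it from the superscripts. Denote the iterates of the two runs by $\vw_i^k,\vv_i^k$ and their samples by $\xi_i^k,\tilde\xi_i^k$. With $\vd_i^k=\vw_i^k-\vv_i^k$, define
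\[
a_k=\frac1N\sum_{i=1}^N\EE\|\vd_i^k\|,\qquad
b_k=\frac1N\sum_{i=1}^N\EE\|\vd_i^k-\vd_i^{k-1}\|,\qquad
\Phi_k=a_k+\frac{\beta}{1-\beta}\,b_k+\frac sL .
\]

\emph{A local step.} Each summand in Assumption~\ref{as:var} is at most $n\sigma^2$. Together with Assumption~\ref{as:bdd}, this shows that the gradients of the two exchanged examples differ by at most $2\min\{\sigma\sqrt n,B\}$ at any common point. Only one of the $N$ clients can draw them, and it does so with probability $1/n$. Changing first the point and then the sample, we obtain
\[
\frac1N\sum_{i=1}^N\EE\big\|\nabla f(\vw_i^k;\xi_i^k)-\nabla f(\vv_i^k;\tilde\xi_i^k)\big\|\le La_k+s .
\]
By \eqref{eq:local} and the triangle inequality, $b_{k+1}\le\beta b_k+\eta_t(La_k+s)$ and $a_{k+1}\le a_k+b_{k+1}$. Therefore
\begin{equation}\label{eq:step}
\Phi_{k+1}\le a_k+\frac{b_{k+1}}{1-\beta}+\frac sL
\le\Phi_k+\frac{\eta_t(La_k+s)}{1-\beta}
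\le\Big(1+\frac{\eta_tL}{1-\beta}\Big)\Phi_k .
\end{equation}

\emph{Communication.} The entries of $\mM$ are nonnegative and its columns sum to $1$, so
\[
\sum_{i}\Big\|\sum_\ell m_{i,\ell}\,\vd_\ell^K\Big\|\le\sum_\ell\|\vd_\ell^K\| .
\]
Thus \eqref{eq:mix} does not increase $a$. The next round begins with $b_0=0$, so $\Phi$ does not increase either.

\emph{Conclusion.} Initially $\Phi=s/L$. Multiplying the factors in \eqref{eq:step} and using $1+x\le e^x$, we find that at the start of round $T$,
\[
a_0+\frac sL=\Phi_0\le\frac sL\exp\left(\frac{LK}{1-\beta}\sum_{t=1}^T\eta_t\right).
\]
Finally, $\EE|f(\bar\vw^T;\xi)-f(\bar\vv^T;\xi)|\le B\,\EE\|\bar\vw^T-\bar\vv^T\|\le Ba_0$ for every $\xi$.
\end{proof}

\subsection{The supplementary results of Section~\ref{sec:step}}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Here $q=cK\le1/20$. Take $d=1$, $N=n$ large, $\mM=\frac12\bm I+\frac1{2N}\bm1\bm1^\top$, and $U=50/q$. For $\xi\in\{0,1\}$ let
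\[
f(w;\xi)=\int_{w+\xi}^\infty h(x)\,dx,\qquad h(x)=\max\big\{0,\min\{x,\,1,\,U+1-x\}\big\}.
\]
Then $\sup f=U$, and all gradients are $1$-Lipschitz with values in $[-1,0]$. So Assumptions~\ref{as:smooth}--\ref{as:bdd} hold, as does the global variance assumption of \cite{HMBQW}. Start all clients at $0$. Let $\cD$ consist of zeros, so that its run stays at $0$. Let $\cD'$ contain a single $1$, and let $x_t=\bar v^t$ be the average iterate of its run.

\emph{One round.} The iterates are nonnegative and do not decrease during local steps. Mixing preserves the average, so $x_t$ is nondecreasing. By \eqref{eq:local},
\[
v_i^{t,K}-v_i^{t,0}=\frac ct\sum_{k=0}^{K-1}\frac{1-\beta^{K-k}}{1-\beta}\,h(v_i^{t,k}+\tilde\xi_i^{t,k}).
\]
The weights lie in $[1,10]$ and sum to at least $10K-90\ge9K$. In particular, the local steps of a round move a client by at most $10q$. Mixing halves the spread $\max_iv_i-\min_iv_i$, so by induction the spread at the start of each round is at most $10q$. Mixing also gives $v_i^{t,0}\ge x_t/2$. As $20q\le1$, all iterates of round $t$ lie in $[x_t/2,\,x_t+1]$. Since $h(x)=\min\{x,1\}$ on $[0,U]$, it follows that
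\begin{equation}\label{eq:growth}
x_{t+1}\ge x_t+\frac{9q}{t}\min\{x_t/2,\,1\}\qquad\text{whenever }x_t\le U-2 .
\end{equation}

\emph{Growth.} With probability at least $1-(1-1/n)^{nK}\ge1/2$, the example $1$ is drawn in the first $n$ rounds. Suppose that this happens. The first such draw contributes $h(1)=1$, so $x_{n+1}\ge c/n^2$. Put $T_1=\lceil n^{0.6/q}\rceil$ and $T=\lceil n^{0.7/q}\rceil$.

While $x_t\le2$, \eqref{eq:growth} gives $x_{t+1}\ge(1+4q/t)x_t\ge(1+1/t)^{4q}x_t$. Since
\[
\frac{c}{n^2}\Big(\frac{T_1}{n+1}\Big)^{4q}\ge\frac{c\,n^{0.4}}{(n+1)^{0.2}}\longrightarrow\infty,
\]
we have $x_{T_1}\ge2$ for large $n$. Then \eqref{eq:growth} gives $x_T\ge\min\{U-2,\,9q\ln(T/T_1)\}=U-2$ for large $n$. Testing at $\xi=0$, we conclude that
\[
\epsilon\ge\EE\int_0^{x_T}h(x)\,dx\ge\frac{U-3}{2}=\frac{25}{q}-\frac32 .
\]

\emph{Comparison.} We have $\tau\le T^q\le2n^{0.7}$. So $\tau<n$ for large $n$, and the first two terms of \eqref{eq:short} sum to $(UK+2/q)\tau/n\to0$. Since $5<C_{1/2}<5.25$, the last term is less than $2+21/q$, which is less than $25/q-3/2$. Hence \eqref{eq:short} fails for large $n$. Finally, $c_2/c=4C_{1/2}/50>0.4$, and $c_1/c\to0.05/(q+0.63)>1/14$ as $n\to\infty$.
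\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:all}]
As $\epsilon\le U$, we may assume that $K\tau<n$. Let $E$ be the event that the exchanged example is not drawn in any round $t\le\tau$. Its complement has probability at most $K\tau/n$. On $E$ the two runs coincide throughout these rounds, and the later indices are independent of $E$. Applying the proof of Lemma~\ref{lem:key} to the later rounds, conditionally on $E$, gives
\[
\epsilon\le\frac{UK\tau}{n}+\frac{Bs}{L}\Big[\exp\Big(q\sum_{\tau<t\le T}\frac1t\Big)-1\Big].
\]
If $\tau\ge T$, the bracket vanishes and we are done. Otherwise $y:=(T/\tau)^q=\tau/q>1$, and the sum is at most $1/\tau+\ln(T/\tau)$. The bracket is then at most $ye^{1/y}-1\le y+1$, because $e^u\le1+2u$ on $[0,1]$. Since $s\le2\sigma/N$ and $s\le\sigma+B$, we obtain
\[
\epsilon\le\frac{UK\tau}{n}+\frac{2\sigma B}{NL}\,y+\frac{B(\sigma+B)}{L},
\]
which is \eqref{eq:short} with $C_\lambda$ replaced by $0$.
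\end{proof}

\end{document}
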